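\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Parallel Sampling from Conditional Marginals\\ under Spectral Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a parallel algorithm, Forecast, that samples $n$ tokens from an alphabet
of size $q$ using only their conditional marginals, which is the interface of a
masked diffusion model. The best general method takes about $\sqrt n$ rounds of
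queries. We show that if the influence matrices of the distribution have spectral
radius at most $\rho$, then for every fixed $\delta>0$ an exact sample takes
$O(\rho\,(nq)^{\delta})$ expected rounds and polynomially many queries. With
quasi-polynomially many queries, it takes $O(\rho\log^5(nq))$ rounds. The proof
shows that a conditional expectation given nearly $n/\rho$ random coordinates can
be extrapolated from conditional expectations given only a few.
\end{abstract}

\section{Introduction}

Masked diffusion models \citep{sahoo} and any-order autoregressive models answer
one type of query: given some of the tokens, what is the law of another one?
Counting algorithms answer the same query. One query per token yields a sample,
but each query must wait for the previous answer. Since many queries can be
evaluated as a batch, a central measure of cost is the number of \emph{rounds}.

For arbitrary distributions on $n$ tokens, \citet{agr} gave a sampler with
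$\widetilde O(n^{2/3})$ rounds, and \citet{autospec} improved this to
$\widetilde O(\sqrt n)$. Some power of $n$ is unavoidable: with polynomially many
queries, $\widetilde\Omega(n^{1/3})$ rounds can be necessary \citep{agr}.

One would expect to do much better when the tokens are weakly dependent. The
standard measure of weak dependence is \emph{spectral independence} \citep{alo}, a
bound $\rho$ on the spectral radius of the matrices of pairwise influences. It
holds with constant $\rho$ whenever the Gibbs sampler has relaxation time $O(n)$
under every conditioning. In particular, it holds for every distribution on the
hypercube whose log-density has a small enough Hessian \citep{ajkpv}.

Existing methods need more than this. Polylogarithmic bounds are known when the
oracle can also reweight the distribution by arbitrary external fields, and the
covariance stays bounded under all such fields \citep{walks,acv}. A masked model
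has no such queries. \citet{liuyin} parallelize the Gibbs sampler under a bound on
the matrix of \emph{absolute} influences, whose norm can be of order $\sqrt n$
when $\rho$ is constant. The unmasking schedules of \citet{ccl} are short when the
total correlation or its dual is small, but both can be of order $n$ when
$\rho=2$. For explicitly given high-temperature $p$-spin models, \citet{lee}
obtained parallel time $\widetilde O(\sqrt n)$ and \citet{adh} obtained
$\widetilde O(n^{1/3})$. To our knowledge, it has been open whether spectral
independence alone allows any polynomial improvement on $\sqrt n$ rounds.

We show that it allows an arbitrarily small exponent. In Sec.~\ref{sec:parallel}
we present \emph{Forecast}, which fills in a random window of coordinates at a
time. It spends one round tabulating the oracle's answers when at most $s$ tokens
of the window are known. It then drafts the whole window by extrapolating from
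this table, and checks the draft against the oracle. We prove that windows of
nearly $n/\rho$ coordinates are drafted almost perfectly. The proof needs no graph
structure, no lower bound on the marginals, and no assumption about external
fields.

The extrapolation is a truncated Efron--Stein expansion
\citep{hoeffding,efronstein}. Such expansions were developed for dependent
variables by \citet{gll} and \citet{bhkl}. Their results concern very strong
high-dimensional expanders, in which all pairwise correlations are tiny and the
terms of the expansion are almost orthogonal. In our setting two tokens may be
equal, so the terms are far from orthogonal. We prove that the truncation error
nevertheless has the same order in the window density as it has for independent
tokens.

\section{Sampling from Conditional Marginals}\label{sec:setup}

Let $X=(X_1,\dots,X_n)$ have law $\mu$ on $\Sigma^n$, where $n\ge2$ and
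$|\Sigma|=q\ge2$. A \emph{query} consists of a set $B\subseteq[n]$, values
$x_B\in\Sigma^B$ and an index $j\notin B$. The oracle returns the distribution
\[
  \mu_j(\,\cdot\mid x_B)=\Pr[X_j=\cdot\mid X_B=x_B].
\]
If $x_B$ has probability zero, it may return any distribution on $\Sigma$. A
\emph{round} is a batch of queries chosen before any of them is answered. We count
rounds and queries, and we allow ordinary sequential computation with real numbers
between rounds.

For the analysis, we work in $L^2(\mu)$ with norm $\norm{\cdot}$. We write
$P_Bf=\E[f\mid X_B]$. This is an orthogonal projection, and $P_BP_{B'}=P_B$ when
$B\subseteq B'$. A \emph{$t$-random subset} of a set contains each element
independently with probability $t$.

For disjoint $B,T\subseteq[n]$, define
\begin{equation}\label{eq:delta}
  \Delta^B_T=\sum_{A\subseteq T}(-1)^{|T\setminus A|}P_{B\cup A}.
\end{equation}
This operator is self-adjoint, and $\Delta^B_Tf$ is a function of $X_{B\cup T}$.
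The definition and M\"obius inversion give, for disjoint $B,S,T$,
\begin{align}
  P_B\Delta^B_T&=0\qquad\text{if }T\ne\emptyset,\label{eq:kill}\\
  \Delta^B_{S\cup T}&=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\Delta^{B\cup A}_T,
     \label{eq:split}\\
  \Delta^{B\cup S}_T&=\sum_{A\subseteq S}\Delta^B_{A\cup T}.\label{eq:mobius}
\end{align}

\subsection{Speculative Sampling}

\begin{algorithm}[t]
\caption{One speculative step, with draft $d$ and target $h$}\label{alg:step}
\begin{algorithmic}
  \STATE Draw $y\sim d$.
  \STATE With probability $\min\{1,h(y)/d(y)\}$, \emph{accept} and return $y$.
  \STATE Otherwise \emph{reject}, and return a draw from the law proportional to
         $(h-d)_+$.
\end{algorithmic}
\end{algorithm}

Speculative sampling \citep{leviathan,chenspec} draws a token from a cheap draft
law $d$ and corrects it using the true law $h$ (Alg.~\ref{alg:step}). A value $a$
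is drawn and accepted with probability $\min\{d(a),h(a)\}$. The rejection
probability is therefore $\TV(d,h)$, and the output has law $h$. A long sequence
of drafts can be checked in one round, and is valid up to its first rejection.

The best general bound that we know of uses drafts built from the oracle itself.

\begin{thm}[\citealp{autospec}]\label{thm:known}
Every $\mu$ can be sampled with polynomially many queries in
$\sqrt n\,\mathrm{polylog}(nq)$ expected rounds.
\end{thm}

We quote this theorem only for comparison.

\section{Parallel Sampling by Extrapolation}\label{sec:parallel}

Suppose that $x_B$ has been sampled, and let the next window $M$ be a $p$-random
subset of the remaining coordinates. The simplest draft draws each $j\in M$
independently from $\mu_j(\cdot\mid x_B)$. This can fail even under weak
dependence. If $X$ consists of $n/2$ independent pairs of equal fair bits, then
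the first window contains $p^2n/4$ inconsistent pairs on average.

Forecast (Alg.~\ref{alg:forecast}) uses a more accurate draft. Let
$R=M\cap[j-1]$ be the part of the window before $j$. By \eqref{eq:mobius},
$P_{B\cup R}=\sum_{T\subseteq R}\Delta^B_T$. Keeping only the terms with
$|T|\le s$ gives
\begin{equation}\label{eq:draft}
  \hat h_j=\sum_{\substack{T\subseteq R\\|T|\le s}}\ \sum_{A\subseteq T}
     (-1)^{|T\setminus A|}\mu_j(\,\cdot\mid x_{B\cup A}),
  \qquad
  d_j=\frac{(\hat h_j)_+}{\norm{(\hat h_j)_+}_1}.
\end{equation}
The entries of $\hat h_j$ sum to one, so $d_j$ is well defined. Each oracle answer
in \eqref{eq:draft} involves at most $s$ tokens of the window. We can therefore
request all of them, for all possible values of those tokens, before drafting
begins.

\begin{algorithm}[t]
\caption{Forecast: parallel sampling by extrapolation}\label{alg:forecast}
\begin{algorithmic}
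  \STATE Choose an order $s\ge0$ and a window density $p\in(0,1)$.
  \STATE For each $j$, draw an independent seed $\omega_j$ for the random choices
         in Alg.~\ref{alg:step}. Set $B=\emptyset$.
  \WHILE{$B\ne[n]$}
    \STATE Let $M$ be a $p$-random subset of $[n]\setminus B$.
    \STATE \textbf{In one round}, query $\mu_j(\cdot\mid x_B,z_A)$ for all
           $j\in M$, $A\subseteq M\cap[j-1]$, $|A|\le s$, $z_A\in\Sigma^A$.
    \WHILE{some coordinate of $M$ is not final}
      \STATE For each non-final $j\in M$ in increasing order, compute $d_j$ by
             \eqref{eq:draft} and draft $x_j\sim d_j$ using $\omega_j$.
      \STATE \textbf{In one round}, query
             $h_j=\mu_j(\cdot\mid x_{B\cup(M\cap[j-1])})$ for these $j$.
      \STATE Test the drafts in order as in Alg.~\ref{alg:step}, using the seeds.
             Make each accepted draft final.
      \STATE At the first rejection, make the replacement value final and stop
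             testing.
    \ENDWHILE
    \STATE Set $B\leftarrow B\cup M$.
  \ENDWHILE
\end{algorithmic}
\end{algorithm}

The output is exact for all $s$ and $p$. These parameters only trade the number of
windows against the errors of the draft.

\begin{thm}\label{thm:exact}
Forecast outputs an exact sample $X\sim\mu$, independent of the windows. It makes
at most $n(1+nq)^s+n^2$ queries and $(nq)^{O(s+1)}$ arithmetic operations, apart
from drawing the windows. Its expected number of rounds is at most
\begin{equation}\label{eq:rounds}
  \underbrace{\frac{2(2+\ln n)}{p}}_{\text{windows}}
  \;+\;\underbrace{\sum_{j=1}^n\E\,\TV(d_j,h_j)}_{\text{rejections}},
\end{equation}
where $d_j$ and $h_j$ are evaluated on the output $X$.
\end{thm}

\begin{proof}
The windows are independent of the seeds, so fix them. Consider the reference
process that visits the coordinates one at a time, in the same order, and runs
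Alg.~\ref{alg:step} with $d_j$, $h_j$ and $\omega_j$. By the chain rule its output
has law $\mu$. Its expected number of rejections is $\sum_j\E\,\TV(d_j,h_j)$.

Suppose that all final values of Forecast agree with the reference process. In the
next pass, every coordinate up to and including the first rejection has the same
context and seed in both processes. By induction, the two processes have the same
output and the same rejections. In particular, answers on contexts of probability
zero never affect a final value.

A nonempty window takes two rounds, plus at most one per rejection. The number of
windows is the maximum of $n$ geometric variables with parameter $p$. Its mean is
at most $1+(1+\ln n)/p$, which gives \eqref{eq:rounds}. Each $j$ accounts for at
most $(1+nq)^s$ table queries. Each pass makes at least one coordinate final, so
there are at most $n$ passes, each with at most $n$ queries and $n$ evaluations of
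\eqref{eq:draft}.
\end{proof}

\subsection{Forecast Round Analysis}

For a partial assignment $x_B$ of positive probability, the \emph{influence
matrix} is
\[
  \Psi_{x_B}\big((i,a),(j,b)\big)
   =\Pr[X_j=b\mid x_B,\,X_i=a]-\Pr[X_j=b\mid x_B].
\]
Here $i,j\notin B$, possibly with $i=j$, and $a,b$ range over values of positive
conditional probability.

\begin{ass}[Spectral independence]\label{ass:si}
There is a number $\rho\ge1$ such that every $\Psi_{x_B}$ has spectral radius at
most $\rho$.
\end{ass}

Our main result replaces the $\sqrt n$ in Theorem~\ref{thm:known} by $\rho$ times
an arbitrarily small power of $nq$.

\begin{thm}\label{thm:main}
Let $\mu$ satisfy Assumption~\ref{ass:si}. Let $s\ge0$ be an integer, and set
\[
  p=\Big(2^{12}\rho\,(s+1)^4\,(n^2q)^{1/(s+3)}\Big)^{-1}.
\]
Then Forecast samples $\mu$ exactly, with at most $n(1+nq)^s+n^2$ queries, in
\[
  O\Big(\rho\,(s+1)^4\,(n^2q)^{1/(s+3)}\log n\Big)
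\]
expected rounds. The implied constant is universal.
\end{thm}

For constant $\rho$ and $q$, order $s=2$ gives $\widetilde O(n^{2/5})$ rounds.
Order $s=4$ gives $\widetilde O(n^{2/7})$, which is below the lower bound for
general distributions. A constant $s>2/\delta$ gives $O(\rho\,(nq)^\delta)$ rounds
with polynomially many queries. Taking $s=\lceil\log_2(n^2q)\rceil$ gives
$O(\rho\log^5(nq))$ rounds with $(nq)^{O(\log nq)}$ queries.

The theorem follows from a bound on the extrapolation error that depends on
neither $n$ nor $q$.

\begin{thm}\label{thm:extrap}
Let $\mu$ satisfy Assumption~\ref{ass:si}, let $K\ge1$ be an integer, and let
$p\le1/(8\rho K^2)$. Let $B,V\subseteq[n]$ be disjoint, and let $R$ be a
$p$-random subset of $V$. Then for every $f\in L^2(\mu)$,
\[
  \E_R\Big\lVert P_{B\cup R}f-\sum_{T\subseteq R,\ |T|<K}\Delta^B_Tf\Big\rVert^2
  \le4\,\big(2^{12}K^4\rho\,p\big)^K\norm f^2.
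\]
\end{thm}

We prove Theorem~\ref{thm:extrap} in Sec.~\ref{sec:extrap}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $K=s+1$ and $\kappa=2^{12}K^4\rho p=(n^2q)^{-1/(K+2)}$.

We first check that passing from $\hat h_j$ to $d_j$ does no harm. Let $\nu$ be
the total negative mass of $\hat h_j$. Then $\norm{d_j-(\hat h_j)_+}_1=\nu$. Since
$h_j\ge0$, we also have
$\norm{(\hat h_j)_+-h_j}_1=\norm{\hat h_j-h_j}_1-\nu$. Hence
$\TV(d_j,h_j)\le\frac12\norm{\hat h_j-h_j}_1$.

Now condition on the index of the window $M$ that contains $j$, and on the union
$B$ of the earlier windows. Then $R=M\cap[j-1]$ is a $p$-random subset of
$V=[j-1]\setminus B$, and $X\sim\mu$ is independent of it. For
$f_a=\mathbf 1[X_j=a]$, we have
\[
  h_j(a)=P_{B\cup R}f_a,\qquad
  \hat h_j(a)=\sum_{T\subseteq R,\ |T|<K}\Delta^B_Tf_a.
\]
Theorem~\ref{thm:extrap} and Cauchy--Schwarz give
\begin{equation}\label{eq:pertoken}
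  \E\,\TV(d_j,h_j)\le\kappa^{K/2}\sum_{a\in\Sigma}\sqrt{\Pr[X_j=a]}
  \le\kappa^{K/2}\sqrt q.
\end{equation}
The second term of \eqref{eq:rounds} is thus at most
$n\sqrt q\,\kappa^{K/2}=(n^2q)^{1/(K+2)}$. The first term has the order claimed.
\end{proof}

\subsection{Bounding the Extrapolation Error}\label{sec:extrap}

We use Assumption~\ref{ass:si} only through the following inequality, which holds
for all $B$ and $f$:
\begin{equation}\label{eq:bessel}
  \sum_{j\notin B}\norm{(P_{B\cup\{j\}}-P_B)f}^2\le\rho\,\norm{(\Id-P_B)f}^2.
\end{equation}
To derive it, work under the law conditioned on $x_B$. Let $L$ map $f$ to the
family $(\E[f\mid X_j]-\E f)_{j\notin B}$, viewed in the direct sum of the $L^2$
spaces of the single coordinates. Its adjoint is
$L^*g=\sum_j(g_j(X_j)-\E g_j)$, so $LL^*$ has matrix $\Psi_{x_B}$. Hence
$\norm L^2\le\rho$. Applying $L$ to $f-\E f$ and averaging over $x_B$ gives
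\eqref{eq:bessel}.

Our first lemma is the standard local-to-global estimate \citep{alevlau,clv}, in
the form that we need.

\begin{lem}\label{lem:first}
Let $B,V$ be disjoint, and let $R$ be a $t$-random subset of $V$, where $t<1$.
Then
\[
  \E\norm{(P_{B\cup R}-P_B)f}^2\le\rho t\,\norm{(\Id-P_B)f}^2.
\]
\end{lem}

\begin{proof}
Let $w(t)=\E\norm{(\Id-P_{B\cup R})f}^2$. Differentiating and using Pythagoras and
\eqref{eq:bessel},
\[
  -w'(t)=\frac1{1-t}\,\E\sum_{j\in V\setminus R}
     \norm{(P_{B\cup R\cup\{j\}}-P_{B\cup R})f}^2\le\frac{\rho\,w(t)}{1-t}.
\]
So $w(t)\ge(1-t)^\rho w(0)\ge(1-\rho t)w(0)$. The left side of the claim equals
$w(0)-w(t)$.
\end{proof}

We also need the second moment of a sum restricted to a random set. Let $(v_T)$ be
vectors in a Hilbert space, indexed by the $k$-subsets of $V$, and write
$v_{[U]}=\sum_{T\supseteq U}v_T$. For a $t$-random $R\subseteq V$,
\begin{equation}\label{eq:second}
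  \E\Big\lVert\sum_{T\subseteq R}v_T\Big\rVert^2
   =\sum_{U\subseteq V,\ |U|\le k}t^{2k-|U|}(1-t)^{|U|}\norm{v_{[U]}}^2.
\end{equation}
Indeed, put $\xi_j=\mathbf 1[j\in R]-t$. Then
$\mathbf 1[T\subseteq R]=\sum_{U\subseteq T}t^{k-|U|}\prod_{j\in U}\xi_j$, and
these products are orthogonal with second moments $(t(1-t))^{|U|}$. This is the
variance decomposition of \citet{hoeffding}.

For $k=1$, \eqref{eq:second} splits a random sum into individual terms and an
interference term. \citet{bradley} use such a split, and bound the interference by
a spectral radius, to show that coordinate descent tolerates on the order of
$n/\rho$ simultaneous updates. For $k>1$ we are given no spectral bound on the
interference term $\norm{v_{[\emptyset]}}^2$. The next lemma obtains one by
showing that this term can account for at most half of the second moment.

\begin{lem}\label{lem:lowdeg}
Let $B,V$ be disjoint and $k\ge1$. For each $k$-subset $T\subseteq V$, let
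$\psi_T$ be a function of $X_{B\cup T}$. Then
\[
  \Big\lVert\sum_T\psi_T\Big\rVert^2
  \le\sum_{U\subseteq V,\ |U|\le k}(2\rho k)^{|U|}\,\norm{P_{B\cup U}\psi_{[U]}}^2.
\]
\end{lem}

\begin{proof}
Let $R$ be a $t$-random subset of $V$, with $t=1/(2\rho)$. Put
\[
  g=(\Id-P_B)\psi_{[\emptyset]},\qquad g_R=(\Id-P_B)\sum_{T\subseteq R}\psi_T.
\]
Then $\E_R\,g_R=t^kg$, and $g_R$ lies in the range of $P_{B\cup R}-P_B$. By
Lemma~\ref{lem:first},
\[
  t^k\norm g^2=\E_R\langle g_R,(P_{B\cup R}-P_B)g\rangle
  \le\big(\E_R\norm{g_R}^2\big)^{1/2}\,\norm g/\sqrt2.
\]
Combining this with \eqref{eq:second} gives
\[
  2t^{2k}\norm g^2\le\E_R\norm{g_R}^2
  \le t^{2k}\norm g^2+\sum_{U\ne\emptyset}t^{2k-|U|}\norm{\psi_{[U]}}^2.
\]
Subtract $t^{2k}\norm g^2$ from both sides and divide by $t^{2k}$. By Pythagoras,
\begin{equation}\label{eq:onestep}
  \norm{\psi_{[\emptyset]}}^2\le\norm{P_B\psi_{[\emptyset]}}^2
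   +\sum_{U\ne\emptyset}(2\rho)^{|U|}\norm{\psi_{[U]}}^2.
\end{equation}

Now set $a_U=(2\rho)^{|U|}\norm{\psi_{[U]}}^2$ and
$b_U=(2\rho)^{|U|}\norm{P_{B\cup U}\psi_{[U]}}^2$. For $|U|<k$, apply
\eqref{eq:onestep} with base $B\cup U$ to the family $(\psi_{U\cup T'})$, indexed
by the $(k-|U|)$-subsets $T'$ of $V\setminus U$. This gives
\[
  a_U\le b_U+\sum_{U'\supsetneq U}a_{U'}.
\]
For $|U|=k$ we have $a_U=b_U$. Unrolling gives $a_\emptyset\le\sum_Uc_Ub_U$, where
$c_U$ counts the strictly increasing chains from $\emptyset$ to $U$. These chains
correspond to ordered partitions of $U$, so $c_U\le k^{|U|}$.
\end{proof}

We next bound sums of the operators $\Delta^B_T$. The induction requires a
statement in which each element of $T$ may index the input, index the output, or
be summed over.

Fix pairwise disjoint classes $V_c\subseteq[n]\setminus B$, one for each
\emph{color} $c$. For a set $C$ of colors, let $\T(C)$ be the family of sets
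consisting of one element of $V_c$ for each $c\in C$. Thus
$\T(\emptyset)=\{\emptyset\}$. For disjoint color sets $O,J,I$, define an operator
$\D^B(O,J,I)$ on families $g=(g_S)_{S\in\T(I)}$ of functions by
\[
  \big(\D^B(O,J,I)\,g\big)_W
   =\sum_{Z\in\T(J)}\ \sum_{S\in\T(I)}\Delta^B_{W\cup Z\cup S}\,g_S,
  \qquad W\in\T(O).
\]
The squared norm of a family is the sum of the squared norms of its members.

\begin{lem}\label{lem:tensor}
Fix $K\ge1$, and define positive numbers $\alpha,\beta,\gamma$ by
\[
  \alpha^2=32\rho K^2,\qquad\beta=2K\alpha,\qquad\gamma^2=8\rho K^2\beta^2.
\]
For every base $B$, every choice of classes, and all $O,J,I$ with at most $K$
colors in total,
\[
  \norm{\D^B(O,J,I)}\le\beta^{|O|}\gamma^{|J|}\alpha^{|I|}
  \qquad\text{and}\qquad
  \norm{\D^B(O,\emptyset,\emptyset)}\le\alpha^{|O|}.
\]
\end{lem}

\begin{proof}
We induct on the number of colors $k=|O|+|J|+|I|$. For $k=0$ the operator is
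$P_B$. For each $k\ge1$, we prove the claims in this order:
\begin{enumerate}
\item[(a)] the first bound when $I\ne\emptyset$;
\item[(b)] the second bound, which implies the first when $I=J=\emptyset$;
\item[(c)] the first bound when $I=\emptyset$ and $J\ne\emptyset$.
\end{enumerate}
Part (b) follows from (a), because $\D^B(O,\emptyset,\emptyset)$ is the adjoint of
$\D^B(\emptyset,\emptyset,O)$. We treat (a) and (c) together, so assume that
$I\cup J\ne\emptyset$. Let $\norm g=1$, and put $\lambda^2=2\rho K$ and
$\epsilon=e^{1/2}-1$.

For each $W\in\T(O)$, apply Lemma~\ref{lem:lowdeg} with base $B\cup W$. Take
$\psi_{Z\cup S}=\Delta^B_{W\cup Z\cup S}\,g_S$ for $Z\in\T(J)$ and $S\in\T(I)$,
and take all other $\psi_T$ to be zero. A set $U$ contributes only if
$U\in\T(I_1\cup J_1)$ for some $I_1\subseteq I$ and $J_1\subseteq J$. Write
\[
  I_2=I\setminus I_1,\qquad J_2=J\setminus J_1,\qquad O_1=O\cup J_1.
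\]
Summing over $W$ gives
\begin{equation}\label{eq:expand}
  \norm{\D^B(O,J,I)g}^2\le\sum_{I_1\subseteq I}\ \sum_{J_1\subseteq J}
     \lambda^{2|I_1|+2|J_1|}\,Q(I_1,J_1)^2,
\end{equation}
where
\[
  Q(I_1,J_1)^2=\sum_{\substack{S_1\in\T(I_1)\\W\in\T(O_1)}}
  \Big\lVert P_{B\cup W\cup S_1}
     \sum_{\substack{Z\in\T(J_2)\\S_2\in\T(I_2)}}
     \Delta^B_{W\cup Z\cup S_1\cup S_2}\,g_{S_1\cup S_2}\Big\rVert^2.
\]
We bound $Q$ in three cases.

\medskip\noindent\emph{Case 1: $I_1\ne\emptyset$.}
Drop the projection and fix $S_1$. By \eqref{eq:split}, the family indexed by $W$
equals
\[
  \sum_{A\subseteq S_1}(-1)^{|S_1\setminus A|}\,
     \D^{B\cup A}(O_1,J_2,I_2)\,(g_{S_1\cup S_2})_{S_2}.
\]
These operators have fewer than $k$ colors. Applying the induction hypothesis and
summing the squares over $S_1$ gives
\begin{equation}\label{eq:case1}
  Q(I_1,J_1)\le2^{|I_1|}\,\beta^{|O_1|}\gamma^{|J_2|}\alpha^{|I_2|}.
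\end{equation}

\medskip\noindent\emph{Case 2: $I_1=\emptyset$ and $I\cup J_2\ne\emptyset$.}
Here we must use the projection. For $O'\subseteq O_1$ and $W'\in\T(O')$, put
$y_{W'}=(\D^B(O',J_2,I)g)_{W'}$, so that
$Q^2=\sum_{W\in\T(O_1)}\norm{P_{B\cup W}\,y_W}^2$. For $A\subseteq W$,
\eqref{eq:mobius} and \eqref{eq:kill} give
\[
  P_{B\cup A}\sum_{W'\subseteq A}y_{W'}
  =P_{B\cup A}\sum_{Z\in\T(J_2)}\ \sum_{S\in\T(I)}\Delta^{B\cup A}_{Z\cup S}\,g_S=0,
\]
since $Z\cup S$ is nonempty. Multiply by $(-1)^{|W\setminus A|}$ and sum over
$A\subseteq W$. The operator applied to $y_{W'}$ is then
$\Delta^{B\cup W'}_{W\setminus W'}$. Separating the term $W'=W$ gives
\[
  P_{B\cup W}\,y_W=-\sum_{W'\subsetneq W}\Delta^{B\cup W'}_{W\setminus W'}\,y_{W'}.
\]
Group the terms by the color set $O'\subsetneq O_1$ of $W'$. For fixed $W'$, sum
over $W\setminus W'$ using the second bound of the lemma, with base $B\cup W'$.
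Then sum over $W'$ using the first bound. Both uses involve fewer than $k$ colors.
As a family indexed by $W$, the group therefore has norm at most
$\alpha^{|O_1\setminus O'|}\beta^{|O'|}\gamma^{|J_2|}\alpha^{|I|}$. Moreover,
\[
  \sum_{O'\subsetneq O_1}\alpha^{|O_1\setminus O'|}\beta^{|O'|}
  =\beta^{|O_1|}\Big(\big(1+\tfrac1{2K}\big)^{|O_1|}-1\Big)
  \le\epsilon\,\beta^{|O_1|}.
\]
The triangle inequality now gives
\begin{equation}\label{eq:case2}
  Q(\emptyset,J_1)\le\epsilon\,\beta^{|O_1|}\gamma^{|J_2|}\alpha^{|I|}.
\end{equation}

\medskip\noindent\emph{Case 3: $I=J_2=\emptyset$.}
This case occurs only in part (c), so part (b) is available for $k$ colors.
Dropping the projection gives $Q\le\alpha^k\le\frac12\beta^k$. Since
$\epsilon>\frac12$, \eqref{eq:case2} holds here too.

\medskip
Substitute \eqref{eq:case1} and \eqref{eq:case2} into \eqref{eq:expand}. Our
constants satisfy $4\lambda^2/\alpha^2=\lambda^2\beta^2/\gamma^2=1/(4K)$, so
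\[
  \frac{\norm{\D^B(O,J,I)g}^2}{(\beta^{|O|}\gamma^{|J|}\alpha^{|I|})^2}
  \le\big(1+\tfrac1{4K}\big)^{|J|}
     \Big(\big(1+\tfrac1{4K}\big)^{|I|}-1+\epsilon^2\Big)
  \le e^{1/4}\big(e^{1/4}-1+\epsilon^2\big)<0.91.
\]
This completes the induction.
\end{proof}

A standard random coloring argument removes the classes.

\begin{lem}\label{lem:level}
Let $B,V$ be disjoint, and let $R$ be a $t$-random subset of $V$, where
$t\le1/(8\rho K^2)$. Then
\[
  \E\Big\lVert\sum_{T\subseteq R,\ |T|=K}\Delta^B_Tf\Big\rVert^2
  \le\big(2^{11}K^4\rho\,t\big)^K\norm f^2.
\]
\end{lem}

\begin{proof}
First fix a coloring of $V$ with the colors $[K]$, and keep only the sets
$T\in\T([K])$. By \eqref{eq:second} and Lemma~\ref{lem:tensor}, the second moment
of this restricted sum is at most
\[
  \sum_{O\subseteq[K]}t^{2K-|O|}\norm{\D^B(O,[K]\setminus O,\emptyset)f}^2
  \le(t\beta^2+t^2\gamma^2)^K\norm f^2\le(256K^4\rho t)^K\norm f^2.
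\]
The last step uses $\beta^2=128\rho K^4$ and $t\gamma^2\le\beta^2$.

Now color the elements of $V$ uniformly and independently. Each $K$-set is kept
with probability $K!/K^K\ge e^{-K}$. The full sum is thus $K^K/K!$ times the
average of the restricted sums. Jensen's inequality and $256e^2<2^{11}$ finish the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extrap}]
Fix $R$, and let $G(\theta)=\sum_{T\subseteq R}\theta^{|T|}\Delta^B_Tf$. Then
$G(1)=P_{B\cup R}f$. The error to be bounded is the Taylor remainder
\[
  r_R=\int_0^1K(1-\theta)^{K-1}\,\frac{G^{(K)}(\theta)}{K!}\,d\theta.
\]
Let $S$ be a $\theta$-random subset of $R$. By \eqref{eq:mobius}, for $\theta<1$,
\[
  \frac{G^{(K)}(\theta)}{K!}
  =\sum_{\substack{T\subseteq R\\|T|=K}}\ \sum_{A\subseteq R\setminus T}
     \theta^{|A|}\Delta^B_{A\cup T}f
  =(1-\theta)^{-K}\,\E_S\sum_{\substack{T\subseteq R\setminus S\\|T|=K}}
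     \Delta^{B\cup S}_Tf.
\]

Now let $R$ be random again. Given $S$, the set $R\setminus S$ is a $t$-random
subset of $V\setminus S$, where
\[
  t=\frac{p(1-\theta)}{1-p\theta}\le\min\{p,\ 2p(1-\theta)\}.
\]
So Lemma~\ref{lem:level} applies with base $B\cup S$. The inequalities of
Minkowski and Jensen give
\[
  \big(\E\norm{r_R}^2\big)^{1/2}
  \le\big(2^{12}K^4\rho p\big)^{K/2}\norm f\int_0^1K(1-\theta)^{K/2-1}\,d\theta.
\]
The integral equals $2$, which proves the theorem.
\end{proof}

\subsection{Upper Bounds vs.\ Hard Instances}

The factor $(\rho p)^K$ in Theorem~\ref{thm:extrap} cannot be improved, even by a
different predictor of the same order. Let $\rho$ be an integer with
$K\le\rho\le n$, and let $q\ge\rho$ be a prime power. Let $X_1,\dots,X_\rho$ be
the values, at distinct points of $\mathbb F_q$, of a uniformly random polynomial
of degree less than $K$. Let the other coordinates be independent of these and of
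each other. The influence matrices are block diagonal. On a block of $m$
coordinates, $L^*L$ is a sum of $m$ projections, so its norm is at most $m$. Hence
Assumption~\ref{ass:si} holds.

Let $f$ be a function of the coefficient of degree $K-1$, with mean zero and norm
one. It is independent of any $K-1$ coordinates, and it is determined by any $K$
of the first $\rho$. Take $B=\emptyset$ and $V=[n]$. Whenever $R$ contains $K$ of
the first $\rho$ coordinates, $P_Rf=f$ is at distance at least one from every sum
of functions of fewer than $K$ coordinates. For $\rho p\le\frac12$, this event has
probability at least
\[
  \binom\rho Kp^K(1-p)^\rho\ge\tfrac12\,(\rho p/K)^K.
\]
Theorem~\ref{thm:extrap} is therefore tight up to a factor $(2K)^{O(K)}$.

Some dependence on $\rho$ is also necessary in Theorem~\ref{thm:main}. Pad the
hard instances of \citet{agr} on $\rho$ coordinates with independent bits. For
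$\rho=n^{\Omega(1)}$, any sampler with polynomially many queries then needs
$\widetilde\Omega(\rho^{1/3})$ rounds.

\subsection{Beyond Sampling}

Theorem~\ref{thm:extrap} applies to any $f$, so it is also a statement about
estimation. Suppose that a $p$-random set of coordinates is observed. By
Pythagoras, a sum of functions of fewer than $K$ observed coordinates attains the
minimum mean squared error for $f$, up to $4(2^{12}K^4\rho p)^K\norm f^2$.

It also shows that small marginals determine much larger ones.

\begin{cor}
Let $\mu$ and $\mu'$ satisfy Assumption~\ref{ass:si} and have the same marginals
on every set of at most $K$ coordinates. If $M$ is a $p$-random subset of $[n]$
with $p\le1/(8\rho K^2)$, then
\[
  \E\,\TV(\mu_M,\mu'_M)\le2pn\sqrt q\,\big(2^{12}K^4\rho p\big)^{K/2}.
\]
\end{cor}

\begin{proof}
Consider the first window of Forecast with $s=K-1$, and let the oracle return the
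uniform law on contexts of probability zero. The two distributions give the same
table, so the first complete draft has the same law for both. For either
distribution, this draft equals the output on $M$ unless a rejection occurs. By
the conditional bound \eqref{eq:pertoken}, a rejection has probability at most
$pn\sqrt q\,(2^{12}K^4\rho p)^{K/2}$. The triangle inequality gives the claim.
\end{proof}

\section{Discussion}

Forecast samples every spectrally independent distribution exactly from its
conditional marginals. For constant $\rho$ and polynomial $q$, it uses $O(n^\delta)$
rounds and polynomially many queries for any fixed $\delta>0$. The polynomial
lower bound for general distributions thus has no counterpart in this class.

The result has three limitations. First, it bounds oracle rounds. Drafting makes
no queries but is sequential, so we do not obtain a PRAM time bound of the kind
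proved by \citet{lee} and \citet{adh}. Second, we assume exact answers, and
\eqref{eq:draft} can amplify oracle errors by a factor $n^{O(s)}$. Third, our
polylogarithmic bound uses quasi-polynomially many queries. We do not know whether
polylogarithmic rounds and polynomially many queries can be achieved together, or
whether the factor $\rho$ can be reduced to $\sqrt\rho$.

\end{document}
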